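# Optimal Sample Complexity for Autonomous Exploration with Arbitrary Features: Q-Learning and the $\varepsilon^{-3}$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reward-free exploration when the goals are *cells*: arbitrary, possibly overlapping sets of states, as in Go-Explore or width-based planning. We assume a reset action and nothing else about the dynamics, so the cells need not be Markov. For each cell that is incrementally controllable within $L$ steps, the agent must learn a policy that matches, up to a factor $1+\varepsilon$, the best travel time that the cells can certify. For singleton cells this is the autonomous exploration problem of Lim and Auer. We show that with $N$ cells and $A$ actions the minimax sample complexity is
$$\widetilde\Theta\Big(\frac{LN^2A}{\varepsilon^2}\min\Big\{N,\frac L\varepsilon\Big\}\Big).$$
When cells are numerous the rate is $L^2N^2A/\varepsilon^3$, and it is attained by Q-learning with a constant step size and no bonus. The factor $\varepsilon^{-3}$, which model-based methods removed in the tabular case, is unavoidable even in a stationary MDP whose states are observed and can be restored. For infinitely many cells, we discover the controllable ones at an additional cost that does not depend on $\varepsilon$, and that is quadratic in their number if states can be restored. We also determine the trade-off between samples collected before and after a goal is revealed.

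## 1 Introduction

An agent that receives no reward can still choose goals and learn to reach them. Lim and Auer [1] formalized this as *autonomous exploration* (AX): find the states that can be reached incrementally within $L$ expected steps, and learn a policy for each. Their sample complexity scales as $\varepsilon^{-3}$ in the accuracy. Tarbouriech et al. [2] asked for near-optimal policies and reached $\varepsilon^{-2}$ by estimating the transition model. Cai et al. [3] proved a lower bound $\Omega(LSA/\varepsilon^2)$ for $S$ controllable states. It is matched in the leading term if $S$ is measured at radius $2L$ [3], or under an identifiability condition [4].

These results rely on visiting the same Markov state many times. In a continuous or noisy world, the initial state may be the only controllable one. In a factored world, exponentially many states are controllable. Practical methods therefore aim at *sets* of states: Go-Explore [5] archives coarse cells, and width-based planners [6] track binary features. Such descriptions are rarely Markov, because what follows a cell depends on how it was entered. The authors of [2] drew the parallel with Go-Explore, and asked for lower bounds, for an extension to continuous states, and for a version that allows some learning at test time.

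We address these questions for arbitrary cells. Our main contributions are:

- We extend incremental controllability to any family of cells through Lyapunov certificates. For singleton cells we recover the objective of [2].
- We design `CeCo`, whose sample complexity with $N$ cells is $\widetilde O(LN^2A\varepsilon^{-2}\min\{N,L/\varepsilon\})$, whatever the state space.
- We prove a lower bound that matches it in $L$, $N$, $A$ and $\varepsilon$, on both sides of the threshold $N=L/\varepsilon$. The main difficulty is that a stationary environment forgets everything at each reset, yet must force about $L/\varepsilon$ successive stages of learning within episodes of length $L$.
- For infinite families, we give a discovery procedure that does not restart when the archive grows. With the restore operation of Go-Explore, its cost has the optimal order $N^2$.

## 2 Incremental Exploration over Cells

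### 2.1 $L$-Controllable Cells

We consider a reward-free MDP $\langle\mathcal X,\mathcal A,p,x_0\rangle$ with a measurable state space and $A\ge2$ actions. We write $pf(x,a)=\int f(x')\,p(dx'|x,a)$.

**Assumption 1.** One action, RESET, leads from every state to $x_0$ with probability one.

We are given a countable family $\mathcal S$ of measurable subsets of $\mathcal X$, called *cells*; equivalently, a family of binary features. Each state lies in at most $w$ cells, and the agent is told which ones. Policies may be randomized and history-dependent. We denote by $v_\pi(g)$ the expected number of steps that $\pi$ needs to enter the cell $g$ from $x_0$. A policy is *restricted on* $\mathcal K\subseteq\mathcal S$ if it resets whenever the state lies in no cell of $\mathcal K$.

For finite $\mathcal K$, let $\mathcal K^+=\mathcal K\cup\{\top\}$, where $\top=\mathcal X$ is an extra cell in which only RESET is allowed. Given a goal $g$, we extend a function $v$ on $\mathcal K^+$ to states by
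$$v[x]=\min\{v(s):x\in s\in\mathcal K^+\}\quad(x\notin g),\qquad v[x]=0\quad(x\in g).$$
Expectations such as $pv$ refer to this extension.

**Definition 1 (Certificate).** A certificate for $g$ on $\mathcal K$ assigns to each $s\in\mathcal K^+$ a finite number $v(s)\ge0$ and an allowed action $\pi(s)$ such that
$$1+pv(x,\pi(s))\le v(s)\qquad\text{for all }x\in s\setminus g. \tag{1}$$
Its *value* is $v[x_0]$. The infimum of these values is $V^\star_{\mathcal K}(g)$.

By (1), playing the action of the current cell of smallest value reaches $g$ in at most $v[x_0]$ expected steps. For a partition, this is the guarantee obtained when an adversary picks the state inside each cell, as in game-based abstraction [7]. For overlapping cells, $v[\cdot]$ is a min-plus approximation [8].

**Definition 2 (Incrementally controllable cells).** $\mathcal S_L^\to$ is the smallest family that contains every cell having a certificate of value at most $L$ on one of its finite subfamilies. Likewise, $\mathcal R_L^\to$ is the smallest family that contains every cell $g$ with $v_\pi(g)\le L$ for some $\pi$ restricted on one of its finite subfamilies.

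We have $\mathcal S_L^\to\subseteq\mathcal R_L^\to$, and both are finite (App. A). If the cells are the singletons of a countable state space, optimal value functions are certificates. Both families then equal the set of [1, 2], and $V^\star_{\mathcal K}$ is the restricted shortest-path length.

For a non-tabular example, let the cells be the features "the agent holds item $i$". Suppose each item is crafted from one earlier item, by an action that succeeds with probability at least $1/2$ and keeps the ingredient when it fails. An item at depth $D$ then belongs to $\mathcal S_{2D}^\to$, whatever happens in the rest of the state. For continuous states, if the optimal action values vary by at most $\eta$ within the cells of a finite cover, then certificates are optimal among *all* policies up to a factor $1/(1-\eta)$ (Lem. 2).

One cannot ask instead to match the best policy that depends only on the cells. In a binary tree whose cells show only the depth, such a policy can lead to the single leaf that opens onto the goal, and finding this leaf takes exponentially many trials.

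### 2.2 AX Objective

**Definition 3 (Sample complexity).** Fix $L\ge1$ and $\varepsilon,\delta\in(0,1)$. The sample complexity of an algorithm is the number of transitions it needs to output policies that satisfy, with probability at least $1-\delta$,
$$(\mathrm{AX}^\star)\qquad v_{\pi_g}(g)\le V^\star_{\mathcal S_L^\to}(g)+\varepsilon L\quad\text{for all }g\in\mathcal S_L^\to.$$

As in [1, 3, 4], $\varepsilon$ is relative; the accuracy of [2] is our $\varepsilon L$. We say that an algorithm *uses restores* if, while exploring, it may return to any state it has already visited, as Go-Explore does. Output policies never use restores.

## 3 The `CeCo` Algorithm

`CeCo`, for *Certify and Control*, first builds an archive $\mathcal K$ of cells and then learns a policy for each. Its $i$-th call to a sampling routine (a test, a collection of candidates, or a probe) uses fresh samples and confidence $\delta_i=\delta/(4i^2)$. Below, $c_0$ is a sufficiently large absolute constant.

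> **Algorithm 1 (`CeCo`).** Input: $L,\varepsilon,\delta$ and a radius slack $\rho\in(0,1]$.
>
> **① Discovery.** If $\mathcal S$ is finite and known, one may set $\mathcal K=\mathcal S$ and go to ②. Otherwise, let $\mathcal K$ be the cells containing $x_0$, and collect candidates from each. Call `Admit` on the candidates outside $\mathcal K$ in turn. When one is accepted, add it to $\mathcal K$, collect candidates from it, and begin a new pass. Stop after a pass with no acceptance.
>
> **② Consolidation.** For each $g\in\mathcal K$ with $x_0\notin g$, run `Test`$(\mathcal K,g,L,\varepsilon/3)$. If it accepts, bisect over $\lambda_j=\min\{L,(1+\varepsilon/3)^j\}$, $j\ge0$, to find an accepted $\lambda_j$ such that $j=0$ or $\lambda_{j-1}$ is rejected. Output the policy returned for $\lambda_j$.

**Testing a goal.** `Test`$(\mathcal K,g,\lambda,\varepsilon)$ with confidence $\delta$ sets $n=|\mathcal K^+|$ and
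$$\xi=\frac{\varepsilon}{20},\quad \iota=c_0\ln\frac{\lambda nA}{\xi\delta},\quad \kappa=\frac{\xi}{25\lambda},\quad \alpha=\frac{\kappa\xi}{\iota},\quad \mu=(1+6\xi)\lambda,$$
$$M=\Big\lceil \frac{250\,nA\,\iota^2}{\xi^2}\min\Big\{n,\frac\lambda\xi\Big\}\Big\rceil,\qquad T=\lfloor\mu M\rfloor .$$
It runs an online learner in episodes that start at $x_0$ and end on entering $g$. It accepts if $M$ episodes are completed within $T$ steps, not counting the resets between episodes, and rejects otherwise.

If $n\ge\lambda/\xi$, the learner is plain Q-learning. It starts from $Q\equiv0$. In state $x$ it picks an allowed pair $(s,a)$ with $x\in s\in\mathcal K^+$ that minimizes $Q$, plays $a$, observes $x'$, and updates
$$Q(s,a)\leftarrow(1-\alpha)Q(s,a)+\alpha\,(1+V[x']),\qquad V(s):=\min_aQ(s,a).$$
If $n<\lambda/\xi$, the test uses the *balanced learner* of App. B.2.

On acceptance, let $\tau_1,\dots,\tau_M$ be the episode lengths, and let $h\ge0$ be the least integer with
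$$4\mu\,|\{k:\tau_k>h\}|\le\sum_k(\tau_k-h)_+. \tag{2}$$
The returned policy draws $k$ uniformly and runs the learner, as it was at the start of episode $k$, for at most $h$ steps. If it has not entered $g$, it resets and draws again.

**Collecting candidates from $s$.** For each action, repeat the following $\lceil2L\ln(2wLA/\delta_i)\rceil$ times: go to a state of $s$, play the action, and record the cells of both states as candidates. With restores, we go to the state in which $s$ was first seen. Without restores, we reset and follow the policy obtained when $s$ was admitted, abandoning the trial after $4L$ steps.

**Admitting a candidate.** Without restores, `Admit`$(g)$ is `Test`$(\mathcal K,g,L,\rho)$. It has to start afresh in every pass, because a new cell can shorten paths and invalidate the Q-values.

With restores, each candidate $g$ instead has a *monitor* that persists across passes. Let $\zeta=\rho/8$. The monitor holds a set of *probes*. A probe consists of a state $x$, a label $(s,q)$ with $x\in s\in\mathcal K^+$, and empirical next-state distributions $\widehat p_a$ at $x$ for the actions allowed in $s$. Define
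$$V(s)=\min\{q\in\{0,\zeta,2\zeta,\dots\}:\text{no probe has label }(s,q)\}.$$
To *park at* $x$ is to do nothing if $x\in g$ or $V[x]>L+1$. Otherwise we create a probe at $x$ with label $(s,V(s))$, where $s$ attains $V[x]$, using $\lceil2L^2\zeta^{-2}\ln(2A/\delta_i)\rceil$ samples per action. A probe is *free* if $1+\widehat p_aV\le q+2\zeta$ for some $a$. `Admit`$(g)$ repeats the first applicable rule:

1. *Move.* If a probe is free through action $a$, remove it, draw $x'\sim\widehat p_a$, and park at $x'$.
2. *Launch.* If $V[x_0]\le L$, park at $x_0$.
3. Otherwise, reject for this pass.

The monitor of the $j$-th candidate accepts as soon as its total number of moves reaches $T_{j,n}=\lceil c_0nL^2\zeta^{-2}\ln(2jn/\delta)\rceil$, where $n$ is the current size of $\mathcal K^+$.

## 4 Sample Complexity Analysis

Write
$$\mathsf C(N)=\frac{LN^2A}{\varepsilon^2}\min\Big\{N,\frac L\varepsilon\Big\}.$$
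The notation $\widetilde O$ hides logarithms of $L,N,A,w,1/\varepsilon,1/\rho$ and $1/\delta$.

**Theorem 1.** *With probability at least $1-\delta$, `CeCo` outputs policies with $v_{\pi_g}(g)\le(1+\varepsilon)V^\star_{\mathcal S_L^\to}(g)$ for all $g\in\mathcal S_L^\to$, which implies $\mathrm{AX}^\star$, and its number of transitions is bounded as follows.*

*(a) If $\mathcal S$ is finite and known, and $N=|\mathcal S|$, it is $\widetilde O(\mathsf C(N))$, without restores.*

*(b) For any countable $\mathcal S$, with $N=|\mathcal R^\to_{(1+\rho)L}|$ unknown to the algorithm, it is*
$$\widetilde O\Big(\mathsf C(N)+\frac{wL^5N^2A^2}{\rho^4}\Big)\ \text{ with restores},\qquad \widetilde O\Big(\mathsf C(N)+\frac{wL^3N^3A^2}{\rho^3}\Big)\ \text{ without}.$$

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $\Lambda=\log_2(LNA/\varepsilon)$, and suppose that $A\ge3$ and $\min\{L,N,1/\varepsilon\}\ge\Lambda^c$. There is a family of MDPs on a common finite state space, with a common partition into at most $N$ cells and with $\mathcal S_L^\to=\mathcal S$, on which the following holds. Suppose an algorithm makes at most $T$ transitions and, in each MDP of the family and for each goal separately, satisfies the $\mathrm{AX}^\star$ inequality with probability at least $3/4$. Then*
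$$T\ge \mathsf C(N)/\Lambda^c .$$
*This holds even if the algorithm observes the states and uses restores.*

Thm. 1(a) and Thm. 2 identify the minimax rate for finitely many cells. For infinitely many, the second term of Thm. 1(b) does not involve $\varepsilon$, and with restores its order in $N$ is optimal.

### 4.1 Proof Sketch

**Control.** A slightly concave change of scale gives any certificate a margin proportional to the variance of its increments, at the price of a factor $1+O(\varepsilon)$. This margin absorbs the noise of Q-learning with step size $\alpha\approx\varepsilon^2/L$, so the Q-values stay optimistic without a bonus. Each wasted step raises their sum by about $\alpha$, and this sum is $O(LNA)$. So only $\widetilde O(L^2NA/\varepsilon^2)$ steps are wasted per goal, which is an $\varepsilon$-fraction of $\widetilde O(L^2NA/\varepsilon^3)$.

**Discovery.** A probe is a suspended trajectory that currently shows a value to be too low. If a new cell invalidates this evidence, the trajectory resumes where it stopped. When the goal is out of reach, each move increases in expectation a potential of size $O(NL^2/\rho)$. This bounds the work over all passes together.

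**Lower bound.** There are three ingredients.

1. The same $NA$ cell-action pairs, up to logarithms, host $m\approx\min\{N,L/\varepsilon\}$ bandit problems, called *levels*. Each level has one good pair and costs $LNA/\varepsilon^2$ samples. Values rise by about $\varepsilon$ per level. The good pair of a later level can therefore look ordinary at an earlier level and still obey its certificate.
2. The levels must be solved in order, although the environment has no memory across resets. It recovers the agent's progress by a binary search made of quizzes on the levels' secrets. One answer, chosen by reservoir sampling, is stored in the cell and decides whether the good pair is accessible. Hiding knowledge is thus costly, while the quiz reveals nothing until it is passed.
3. The agent must declare its goal. The environment is then generous towards all other goals, so no work is shared.

### 4.2 Comparison with Earlier Work

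| Setting | Upper bound (leading term) | Lower bound |
|---|---|---|
| States, branching factor $\Gamma$ [2] | $L^3S\Gamma A/\varepsilon^2$ | |
| States, radius $2L$ [3] | $LSA/\varepsilon^2$ | $LSA/\varepsilon^2$ |
| States, radius $(1+\varepsilon)L$ [4] | $LS\Gamma A/\varepsilon^2$ | |
| Cells, $N\ge L/\varepsilon$ (this paper) | $L^2N^2A/\varepsilon^3$ | $L^2N^2A/\varepsilon^3$ |
| Cells, $N\le L/\varepsilon$ (this paper) | $LN^3A/\varepsilon^2$ | $LN^3A/\varepsilon^2$ |

Giving up the Markov property thus costs a factor $N$, because goals no longer share data, and a further factor $\min\{N,L/\varepsilon\}$ for each goal.

Outside AX, the closest results concern a single reward and a known finite state space. Dong et al. [9] analyze optimistic Q-learning with aggregated states, with an error set by the variation of the optimal values within a cell. For finite-horizon games with an unobserved opponent, Tian et al. [10] obtain regret $\widetilde O(H^2(SAK^2)^{1/3})$ against the game value over $K$ episodes, which corresponds to an $\varepsilon^{-3}$ rate. Appel and Kosoy [11] obtain $\widetilde O(H\sqrt{S^3AK})$ for the turn-based value, and Liu et al. [12] obtain $\sqrt K$ regret for a stronger benchmark. Polynomial learnability of a single worst-case value is therefore known. What is new here is the exact rate, its validity without any adaptive opponent, and the treatment of overlapping and infinitely many cells.

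Several of our tools have precedents. Charging wasted steps to the growth of a value table goes back to real-time search [13] and delayed Q-learning [14]. The balanced learner combines betting on hypotheses, as in [11], with balanced points for the sup norm, as in [15]. Rule (2) is a restart argument in the spirit of [16] and of the effective-horizon lemma of [2]. Checking Bellman consistency at restored states is used in [17]. The lower bound uses reservoir sampling [18] and the idea of revealing secrets one at a time [19].

### 4.3 Learning at Test Time

Suppose that the agent explores for $P$ transitions, is then told a goal, and may use $T$ more transitions before returning a policy. In the tabular case, one exploration phase prepares all goals at essentially the minimax price of one [3]. With cells there is no such saving.

**Corollary 1.** *Under the conditions of Thm. 2, succeeding with probability $3/4$ for each goal requires $P+NT\ge\mathsf C(N)/\Lambda^c$. With $N$ known cells, both $(P,T)=(\widetilde O(\mathsf C(N)),0)$ and $(P,T)=(0,\widetilde O(\mathsf C(N)/N))$ suffice.*

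*Proof.* Run the second phase once for each goal, from the same first phase, and apply Thm. 2. For the upper bounds, run step ② either for all goals in advance or for the revealed goal only. ∎

## 5 Conclusion and Extensions

Autonomous exploration remains polynomial for arbitrary features, and with many features plain Q-learning is minimax optimal. Three questions remain open. **1)** For infinite families, we do not know whether discovery is quadratic in $N$ without restores, nor its optimal dependence on $L$, $A$ and $\rho$. **2)** The balanced learner, needed only for the improvement when $N<L/\varepsilon$, takes exponential time. **3)** We have not optimized the logarithmic factors, which are large in Thm. 2.

# Appendix

## A Properties of Certificates

**Finiteness.** If $v_\pi(g)\le L$, then $\pi$ enters $g$ within $2L$ steps with probability at least $1/2$. Uniformly random actions then do so with probability at least $A^{-2L}/2$. A trajectory of this length meets at most $w(2L+1)$ cells, so $\mathcal R_L^\to$ is finite.

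**Normalization.** Let $x_0\notin g$. Give the value $1+v[x_0]$ and the action RESET to every cell that has a larger value or is contained in $g$. This preserves (1) and $v[x_0]$. We therefore assume throughout that $1\le v\le1+v[x_0]$. The same assignment extends a certificate to a larger family, so $V^\star_{\mathcal K}(g)$ is nonincreasing in $\mathcal K$.

We use the notation of `Test`, and set $\lambda'=(1+4\xi)\lambda$.

**Lemma 1 (Margin).** *Let $(v,\pi)$ be a certificate of value at most $\lambda$, where $\lambda\ge1$. There is $u:\mathcal K^+\to[1,3\lambda]\cap\xi\mathbb Z$ with $u[x_0]\le\lambda'$ and the following property. For $s\in\mathcal K^+$, $x\in s\setminus g$ and $x'\sim p(\cdot|x,\pi(s))$, the variable $Y=1+\xi+u[x']-u(s)$ satisfies $\kappa|Y|\le1/2$ and*
$$\mathbb E\,e^{\beta Y}\le1\quad(0\le\beta\le\kappa),\qquad \mathbb E\,(1-\beta Y)^{-1}\le1\quad(0\le\beta\le\kappa/2).$$

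*Proof.* On $[0,2\lambda]$, the function $F(y)=(1+3\xi)y-\xi y^2/(4\lambda)$ has derivative in $[1+2\xi,1+3\xi]$. Let $u(s)$ be $F(v(s))$ rounded up to a multiple of $\xi$. The bounds on $u$ follow, and $|Y|\le3\lambda\le1/(2\kappa)$. By monotonicity, $u[x]$ is $F(v[x])$ rounded up.

Let $D=v[x']-v(s)$, so that $\mathbb ED\le-1$ and $\mathbb ED^2\ge1$. Then
$$Y\le1+2\xi+F'(v(s))D-\frac{\xi D^2}{4\lambda},\qquad |Y|\le1+2\xi+(1+3\xi)|D|.$$
The first bound gives $\mathbb EY\le-\xi\,\mathbb ED^2/(4\lambda)$, and the second gives $\mathbb EY^2\le\frac{25}4\mathbb ED^2$. Hence $\mathbb EY\le-\kappa\,\mathbb EY^2$. We conclude with $e^z\le1+z+z^2$ and $(1-z)^{-1}\le1+z+2z^2$, valid for $|z|\le1/2$. ∎

**Lemma 2.** *Let $\mathcal S$ be a finite cover of $\mathcal X$, and let $Q^*,V^*$ be the optimal values for reaching $g$, assumed finite. If each $Q^*(\cdot,a)$ varies by at most $\eta<1$ on each $s\setminus g$, then $V^\star_{\mathcal S}(g)\le V^*(x_0)/(1-\eta)$.*

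*Proof.* Let $u(s)=\min_a\inf_{x\in s\setminus g}Q^*(x,a)$, attained by $\pi(s)$. Give $\top$ and the cells inside $g$ the value $1+V^*(x_0)$ and the action RESET. Then $u[\cdot]\le V^*$, so $1+pu(x,\pi(s))\le Q^*(x,\pi(s))\le u(s)+\eta$. Thus $u/(1-\eta)$ is a certificate. ∎

## B The Online Learners

**Lemma 3.** *Suppose that $g$ has a certificate of value at most $\lambda$ on $\mathcal K$. With probability at least $1-\delta/2$, for all $t\le T$, the number $m_t$ of episodes begun in the first $t$ steps satisfies*
$$(1-\alpha)\,t\le\lambda'm_t+\xi\lambda M.$$

Let $u$ and $Y$ be as in Lem. 1. The constant $c_0$ is large enough that $8nTe^{-\iota}\le\delta$.

### B.1 Q-Learning

**Optimism.** Fix $s$. Let $Y_1,Y_2,\dots$ be the values of $Y$ at the successive uses of $(s,\pi(s))$, set to zero for uses that do not occur. For fixed $j$, Lem. 1 with $\beta=\kappa(1-\alpha)^{j-i}$ and Markov's inequality give
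$$\mathbb P\Big(\sum_{i\le j}\alpha(1-\alpha)^{j-i}Y_i>\xi\Big)\le e^{-\kappa\xi/\alpha}=e^{-\iota}.$$
Assume that none of these $nT$ events occurs. We show by induction on time that $Q(s,\pi(s))\le u(s)$ for all $s$.

As long as this holds, $V\le u$. The $j$-th update therefore changes $G=Q(s,\pi(s))-u(s)+\xi$ to at most $(1-\alpha)G+\alpha Y_j$. Initially $G\le0$, so after this update $G\le\xi$. This completes the induction. In particular, $V[x_0]\le\lambda'$ and $0\le Q\le4\lambda$ at all times.

**Accounting.** Let step $t$ use the cell $s_t$ and lead from $x_t$ to $x_t'$. Let $V_t$ be the values before that step, and put $Z_t=1+V_t[x_t']-V_t[x_t]$. The step adds $\alpha Z_t$ to one entry of $Q$, so every partial sum of the $Z_t$ is at most $4\lambda nA/\alpha$.

The update can raise $V[x_t']$ only if $x_t'\in s_t$, and in that case $Z_t\le1$. Hence
$$Z_t\ge1-\alpha+V_{t+1}[x_t']-V_t[x_t].$$
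Summing within each episode, finished or not, gives $(1-\alpha)t-\lambda'm_t\le4\lambda nA/\alpha$. The right side equals $100\lambda^2nA\iota/\xi^2$, which is at most $\xi\lambda M$ when $n\ge\lambda/\xi$. ∎

### B.2 The Balanced Learner

Let $\mathcal H$ be the set of pairs $f=(u_f,\pi_f)$, where $u_f:\mathcal K^+\to[1,3\lambda]\cap\xi\mathbb Z$ and $\pi_f$ selects allowed actions. Then $\ln|\mathcal H|\le n\iota$. The learner keeps weights $\omega_f$, initially $1$, with normalized version $\bar\omega_f$. It works in epochs, which need not align with episodes. Set $\Theta=\iota/\kappa\ge4\lambda$.

**Start of an epoch.** Solve the transportation problem from $\bar\omega$ to the uniform distribution on $\mathcal K^+$, with costs $u_f(s)$. By complementary slackness, there is a dual vector $U\in\mathbb R^{\mathcal K^+}$ such that, whenever $f$ sends mass to $s$,
$$U(s')-U(s)\le u_f(s')-u_f(s)\qquad\text{for all }s'. \tag{3}$$
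Every cell receives mass, so the entries of $U$ differ by at most $3\lambda$.

For each $s$, let $a_s$ be the action $\pi_f(s)$ that carries the largest part of the mass $1/n$ sent to $s$. Scaling this part down gives *stakes* $b(f,s)\ge0$ with
$$\sum_sb(f,s)\le1,\qquad\sum_f\bar\omega_f\,b(f,s)=\frac1{nA},$$
such that $b(f,s)>0$ implies (3) and $\pi_f(s)=a_s$.

**During the epoch.** Extend $U$ to states by the minimum as before, except that $U[x]=U[x_0]-\lambda'$ on $g$. In state $x$, pick $s$ attaining $U[x]$ and play $a_s$. Add $Z=1+U[x']-U(s)$ to an account $D_s$, which starts the epoch at $0$.

The epoch ends when some account $D_{s^*}$ reaches $\Theta$. Put $\widehat D_{s^*}=1$ and $\widehat D_s=D_s/(4\Theta)$ for $s\ne s^*$. Multiply each $\omega_f$ by $1-\sum_sb(f,s)\widehat D_s$, which is nonnegative.

**The total weight falls.** Consider $t$ steps from the start of an epoch, during which $j$ episodes are completed. Telescoping gives $\sum_sD_s\ge t-j\lambda'-3\lambda$. At the end of an epoch $D_{s^*}\le2\Theta$, so
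$$\sum_s\widehat D_s\ge\frac{\sum_sD_s+2\Theta}{4\Theta}\ge\frac{t-j\lambda'}{4\Theta}.$$
The total weight is multiplied by $1-\sum_s\widehat D_s/(nA)$. This factor is positive and at most $\exp(-(t-j\lambda')/(4\Theta nA))$.

**The true weight does not.** Let $f=(u,\pi)$. If $b(f,s)>0$, then (3) gives $Z\le Y$ at each use of $s$; for $x'\in g$ this uses $u[x_0]\le\lambda'$. By Lem. 1 and Ville's inequality, such a cell ends a given epoch with probability at most $e^{-\kappa\Theta}=e^{-\iota}$. So with probability at least $1-nTe^{-\iota}$, no such cell ever ends an epoch.

Until one does, consider $\widetilde\omega=\omega_f\big(1-\sum_sb(f,s)D_s/(4\Theta)\big)$. It is unchanged by the update between epochs. The bracket is at least $3/4$ before each step. A step therefore multiplies $\widetilde\omega$ by $1-\beta Z$, for a predictable $\beta\in[0,1/(3\Theta)]$ that vanishes unless $b(f,s)>0$. By Lem. 1, $1/\widetilde\omega$ is a positive supermartingale. Hence $\widetilde\omega\ge e^{-\iota}$ throughout, except with probability $e^{-\iota}$.

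**Conclusion.** Comparing the two weights, the completed epochs contribute at most $4\Theta nA(n+1)\iota$ to $t-\lambda'm_t$. The current epoch contributes at most $n\Theta+3\lambda$. The sum is at most $10\Theta n^2A\iota$, which is at most $\xi\lambda M$ when $n<\lambda/\xi$. ∎

## C From Learners to Policies

**Lemma 4.** *`Test` uses $\widetilde O(\lambda nA\varepsilon^{-2}\min\{n,\lambda/\varepsilon\})$ transitions. With probability at least $1-\delta$:*

*(i) if $g$ has a certificate of value at most $\lambda$ on $\mathcal K$, the test accepts;*

*(ii) if it accepts, the returned policy is restricted on $\mathcal K$ and has $v_\pi(g)\le(1+\varepsilon)\lambda$.*

*Proof.* The cost is at most $T+M+1$. If the test rejects, then $m_T\le M$, and Lem. 3 would give $T\le(1+5\xi)\lambda M/(1-\alpha)<\mu M-1$. This proves (i).

For (ii), the policy is restricted on $\mathcal K$ because only $\top$ is available elsewhere. Let $\nu(j)=|\{k:\tau_k>j\}|$ and $\chi(j)=\sum_k(\tau_k-j)_+\le\mu M$. For $j<h$,
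$$\chi(j+1)=\chi(j)-\nu(j)<\Big(1-\frac1{4\mu}\Big)\chi(j),\qquad \chi(j)\ge1 .$$
Hence $h+1\le2+4\mu\ln T\le6\mu\iota$.

Let $\sigma_k=\mathbb 1\{\tau_k\le h\}$ and $c_k=\min\{\tau_k,h\}+1-\sigma_k$. These are the success and the cost of the truncated episode, reset included. By (2), $\Sigma:=\sum_k\sigma_k=M-\nu(h)\ge3M/4$, and
$$\sum_kc_k\le\mu M-\chi(h)+\nu(h)\le\mu\Sigma .$$

For a fixed cutoff, let bars denote expectations given the past at the start of episode $k$. To define them, imagine the run continued beyond $T$, with zero terms after an episode that never ends. For adapted $X_k\in[0,1]$, the inequality $\mathbb Ee^{\pm\xi X}\le\exp((e^{\pm\xi}-1)\mathbb EX)$ shows that each of
$$\sum\bar X_k\le(1+\xi)\Big(\sum X_k+\frac\iota\xi\Big),\qquad\sum X_k\le(1+\xi)\sum\bar X_k+\frac\iota\xi$$
fails with probability at most $e^{-\iota}$. Apply these to $c_k/(6\mu\iota)$ and $\sigma_k$, with a union bound over the at most $6\mu\iota\le T$ cutoffs. Since $\Sigma\ge6\iota^2/\xi^2$,
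$$\sum\bar c_k\le(1+\xi)^2\mu\Sigma,\qquad\sum\bar\sigma_k\ge\frac{1-\xi}{1+\xi}\,\Sigma .$$
The returned policy makes independent attempts, so Wald's identity gives
$$v_\pi(g)=\frac{\sum\bar c_k}{\sum\bar\sigma_k}\le\frac{(1+\xi)^3}{1-\xi}\,\mu\le e^{11\xi}\lambda\le(1+\varepsilon)\lambda.\qquad∎$$

## D Proof of Theorem 1

Write $\mathcal R=\mathcal R^\to_{(1+\rho)L}$. Order $\mathcal S_L^\to$ so that each $g$ has a certificate of value at most $L$ on the family $\mathcal K_g$ of its predecessors, and fix one such certificate. The failure probabilities $\delta_i$ sum to less than $\delta/2$.

### D.1 Candidates

Let $g\in\mathcal S_L^\to$ with $x_0\notin g$, and let $s$ minimize its certificate $v$. Then $v(s)\le L$, and $s\ne\top$ because $v(\top)>v[x_0]$. By (1), $v(s)\ge1+(1-p(g|x,\pi(s)))\,v(s)$. Therefore
$$p(g|x,\pi(s))\ge1/L\qquad\text{for all }x\in s\setminus g .$$
For a given cell and action, at most $w(L+1)$ cells $g$ have this property. Each trial reaches $s$ with probability at least $1/2$, by Markov's inequality when there are no restores. It thus records a given such $g$ with probability at least $1/(2L)$. With probability $1-\delta_i$, all of them are recorded.

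Hence $g$ is a candidate once $\mathcal K_g\subseteq\mathcal K$. There are $\widetilde O(wLA|\mathcal K|)$ candidates, and collecting them takes $\widetilde O(L^2A|\mathcal K|)$ transitions.

### D.2 Monitors

Call an action *$\mathcal R$-allowed* at $x$ if it is RESET or $x$ lies in a cell of $\mathcal R$.

**Lemma 5.** *If $g\notin\mathcal R$, there is $W:\mathcal X\to[0,L+1]$, zero on $g$, with $W(x_0)=L$ and $W(x)\le\frac1{1+\rho}+pW(x,a)$ for all $\mathcal R$-allowed $a$.*

*Proof.* Let $W_0=0$, and let $W_{k+1}(x)=1+\min_apW_k(x,a)$ off $g$, over $\mathcal R$-allowed actions, with $W_{k+1}=0$ on $g$. This sequence increases to a solution $W_\infty$ of the Bellman equation, whose greedy policy has $v_\pi(g)\le W_\infty(x_0)$. Since $g\notin\mathcal R$, some $k$ has $W_k(x_0)\ge(1+\rho)L$. Take $W=L\,W_k/W_k(x_0)$. The inequality follows from $W_k\le W_{k+1}$, and applying it to RESET gives $W\le L+1$. ∎

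With a goal $g\in\mathcal S_L^\to$ we associate its fixed certificate $v[\cdot]$, and with a goal $g\notin\mathcal R$ the function $W$. Neither depends on the run. By Hoeffding's inequality, with probability $1-\delta_i$ a probe estimates the mean of this function within $\zeta$ for each action. We assume this for all probes.

**Lemma 6.** *If $g\in\mathcal S_L^\to$ and $\mathcal K_g\subseteq\mathcal K$, the monitor of $g$ does not reject.*

*Proof.* Suppose that no probe is free. Let $s$ attain $\Delta=\max_{s\in\mathcal K_g^+}(V(s)-v(s))$, and suppose that $\Delta>0$. Then $V[\cdot]\le v[\cdot]+\Delta$, and some probe has label $(s,V(s)-\zeta)$. It is not free, so
$$V(s)+\zeta<1+\widehat p_{\pi(s)}V\le1+\widehat p_{\pi(s)}v+\Delta\le v(s)+\zeta+\Delta,$$
which is a contradiction. Hence $V[x_0]\le v[x_0]\le L$, and the monitor launches. ∎

**Lemma 7.** *Outside an event of probability $\delta/2$, no monitor accepts a cell $g\notin\mathcal R$ while $\mathcal K\subseteq\mathcal R$.*

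*Proof.* Let $\Phi$ be the sum of $W(x)-q$ over the probes of $g$. Labels are distinct and have $q\le L+1$, so $\Phi\le6nL^2/\zeta$. Enlarging $\mathcal K$ leaves $\Phi$ unchanged, and a launch adds $L-V[x_0]\ge0$.

Consider a move, and let $V$ be the values before it. The move changes $\Phi$ by at least
$$I=\big(W(x')-V[x']\big)-\big(W(x)-q\big).$$
Indeed, removing a probe can only lower $V$, and if no new probe is created then $W(x')\le V[x']$. We have $|I|\le6L$. Over the draw $x'\sim\widehat p_a$, Lem. 5 and the freeness of the probe give
$$\mathbb EI\ge\Big(W(x)-\frac1{1+\rho}-\zeta\Big)-(q+2\zeta-1)-W(x)+q=\frac\rho{1+\rho}-3\zeta\ge\zeta .$$
By Azuma's inequality, over the first $T_{j,n}$ moves of the $j$-th monitor, the sum of the $I$ falls short of the sum of their conditional means by more than $\zeta T_{j,n}/2$ with probability at most $\delta/(8j^2n^2)$. Otherwise, acceptance at size $n$ would give $\Phi\ge\zeta T_{j,n}/2>6nL^2/\zeta$, which is impossible. Sum over $j$ and $n$. ∎

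### D.3 Putting Everything Together

**Discovery.** By induction $\mathcal K\subseteq\mathcal R$, using Lem. 7 with restores and Lem. 4(ii) without. So there are at most $N+1$ passes and $\widetilde O(wLNA)$ candidates.

Without restores, each candidate costs $\widetilde O(L^2NA/\rho^3)$ per pass. With restores, every probe either is still present or was removed by a move. A monitor therefore creates $\widetilde O(NL^2/\rho^2)$ probes over the whole run, each costing $\widetilde O(L^2A/\rho^2)$. This gives the two additive terms of Thm. 1(b).

Suppose that discovery stops with $\mathcal S_L^\to\not\subseteq\mathcal K$, and let $g$ be the first missing cell. Then $\mathcal K_g\subseteq\mathcal K$, so $g$ is a candidate. By Lem. 6 or Lem. 4(i) it was accepted in the last pass, a contradiction.

**Consolidation.** Now $\mathcal S_L^\to\subseteq\mathcal K$ and $|\mathcal K|\le N$, in case (a) as well. Let $g\in\mathcal S_L^\to$ with $x_0\notin g$. The test at $L$ accepts. Rejection at $\lambda_{j-1}$ implies $V^\star_{\mathcal K}(g)\ge\lambda_{j-1}$, and $V^\star_{\mathcal K}(g)\ge1=\lambda_0$ always holds. Hence
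$$v_{\pi_g}(g)\le(1+\varepsilon/3)^2\,V^\star_{\mathcal K}(g)\le(1+\varepsilon)\,V^\star_{\mathcal S_L^\to}(g).$$
There are $\widetilde O(N)$ tests, whose total cost is $\widetilde O(\mathsf C(N))$ by Lem. 4. ∎

## E Proof of Theorem 2

The notation of this section is local. By taking $c$ large, we may assume that $\Lambda$ exceeds any fixed constant, and that $L$, $N$ and $1/\varepsilon$ exceed any fixed power of $\Lambda$.

### E.1 Parameters and Secrets

Let $n=2^r$ be the largest power of two with $n\le N/\Lambda^{10}$, and let $q$ be the power of two in $[4\Lambda,8\Lambda)$. Set
$$k=3q^2,\qquad R=\Lambda^4,\qquad\theta=L/5,\qquad\gamma=320R\varepsilon .$$
Let $d$ be the largest integer with $2^d\le\min\{1/\gamma,\ n/(2r+2)\}$. Let $J$ be the largest integer with $J\le\theta/(8R)$ and $m:=J2^d\le n/(2r+2)$. Then $d,J\ge1$ and
$$m\ge\frac14\min\Big\{\frac\theta{8R\gamma},\frac n{2r+2}\Big\}. \tag{4}$$

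For $0\le j<J$, the *levels of block* $j$ are the integers strictly between $j2^d$ and $(j+1)2^d$. There are at least $m/2$ levels. Put $\theta_\ell=\theta+\gamma\ell$ and $\beta_j=\theta_{(j+1)2^d}$. For $\ell$ in block $j$,
$$\gamma\le\beta_j-\theta_\ell\le1,\qquad\theta_m\le\theta+\frac\theta{8R}.$$

The *butterfly* has nodes $(t,z)$, with column $0\le t\le r$ and $z\in\{0,1\}^r$. An edge from column $t$ to column $t+1$ overwrites bit $t+1$ of $z$. Identify a level with its binary expansion, most significant bit first. There is a unique path from $(0,\ell)$ to each output $(r,z)$.

Paths from $\ell$ and $\ell'$ meet in column $t$ exactly when their outputs agree on the first $t$ bits and $\ell\equiv\ell'\pmod{2^{r-t}}$. Fix one path from each level below $\ell$. For each $t$, at most $m/2^{r-t}$ of these levels are congruent to $\ell$, and each rules out $2^{r-t}$ outputs. So at least $n-(r+1)m\ge n/2$ paths from $\ell$ avoid all the fixed paths.

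There are $n$ goals, indexed by $g\in\{0,1\}^r$. Independently for each $g$ and each $i\in[k]$, draw the following *secrets* for the levels $\ell$ in increasing order:

- a uniform symbol $y_{g,\ell,i}\in[q]$;
- a path $P_{g,\ell,i}$ from $(0,\ell)$ to an output, uniform among those that avoid $P_{g,\ell',i}$ for all $\ell'<\ell$;
- a uniform non-reset action $a_{g,\ell,i}$.

### E.2 The Environment

The non-reset actions are $0,\dots,A-2$. Except in pulls, defined below, actions above $1$ behave like $0$.

**Entrance and hubs.** Each state in this part is a cell of its own.

- At $x_0$, action $0$ leads to the *declaration tree* with probability $1/(2\theta)$, and action $1$ leads to the *access tree* with probability $1/(4\theta)$. Otherwise the agent stays at $x_0$.
- In the declaration tree, the agent spells a goal $g'$ in $r$ binary steps. The last step leads to $g'$ with probability $3/4$. Otherwise the agent goes to rest in block $0$, with *declared goal* $g'$.
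- The access tree is a balanced binary tree whose leaves are all the other cells. It enters each at a fixed state, with declared goal $\mathbf 0$ where applicable.
- In the *main hub*, the agent spells any goal in $r$ steps and arrives there. Hub $(e,b)$, for $e\in[r]$ and $b\in\{0,1\}$, is the same except that bit $e$ is forced to be $1-b$. To *win* is to move to the root of the main hub.
- From a goal, every action leads to $x_0$.

**The game.** The remaining states record the declared goal $g'$, which their cells do not show. Each has a *potential* $\Psi$, and winning has potential $0$. A *fair move* from potential $\Psi$ to a target of potential $\Psi'\ge\Psi-1$ reaches the target with probability $(\Psi-1)/\Psi'$, and wins otherwise.

*Rest cells.* These are the triples $(j,e,b)$, with potential $\beta_j$. *Going to rest* in block $j$ means drawing $e\in[r]$ uniformly and entering $(j,e,g'_e)$. Action $1$ leads to hub $(e,b)$. Action $0$ starts the gate of block $j$.

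*Gate.* The gate runs a binary search of $d$ quizzes, starting from the interval $(j2^d,(j+1)2^d)$. Let $\ell$ be the midpoint of the current interval.

- For $i=1,\dots,k$, the agent spells an answer $y\in[q]$ in $\log_2q$ steps. The answer is *right* if $y=y_{g',\ell,i}$. With probability $1/i$, the pair $(i,y)$ becomes the *held* pair.
- The quiz is *passed* if at least $6q$ answers are right. Then $\ell$ becomes the lower end of the interval.
- Otherwise $\ell$ becomes the upper end, and the held pair becomes the *kept* pair. In both cases the held pair is then cleared.

These updates take no extra steps. The cell shows the interval, the kept and held pairs, $i$, and the bits of the current answer. The state also records the earlier answers of the current quiz. The potential decreases by one at each step from the rest cell.

The last transition of the gate is as follows. If some quiz was failed, let $\ell$ be the final upper end and $(i,y)$ the kept pair. The agent makes a fair move to node $(0,\ell)$ of network $(i,y)$, at level $\ell$. If no quiz was failed and $j<J-1$, it makes a fair move to rest in block $j+1$, which we call a *climb*. If no quiz was failed and $j=J-1$, it wins outright, which we call a *summit* for $g'$.

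*Networks.* For each $(i,y)\in[k]\times[q]$ there is a copy of the butterfly, whose nodes are cells. A state also records its level $\ell$, in some block $j$. In column $t$ its potential is $\theta_\ell-t$.

- For $t<r$, the action selects an edge. If the next node lies on $P_{g',\ell',i}$ for some $\ell'<\ell$, the agent goes to rest in block $j$ instead. We call this an *abort*.
- In column $r$, each non-reset action is a *pull*. It goes to rest in block $j$ with probability $(\theta_\ell-r-1+\gamma)/\beta_j$, and wins otherwise.
- The term $\gamma$ is omitted for the *needle*: the pull of $a_{g',\ell,i}$ at the end of $P_{g',\ell,i}$ in network $(i,y_{g',\ell,i})$.

As an exception, in a state that already lies on $P_{g',\ell',i}$ with $\ell'<\ell$, every non-reset action wins. Such states are never visited when $g'\ne\mathbf 0$.

There are $O(mk^3q^3)=O(n\Lambda^9)$ gate cells. The other parts have $O(n\Lambda^4)$ cells, and the access tree at most doubles the total. So there are at most $N$ cells. A *cycle*, from a rest cell to the next one or to the end of the game, lasts at most $dk\log_2q+r+2\le R$ steps.

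### E.3 Every Goal Has a Good Certificate

**Lemma 8.** *We have $\mathcal S_L^\to=\mathcal S$, and each goal $g$ satisfies $V^\star_{\mathcal S}(g)\le V_0:=2\theta+r+(\beta_0+r)/4$.*

*Proof.* Take the nodes of the access tree in order of depth, and then the other cells. Each has a certificate of value at most $4\theta+\Lambda+1\le L$ on $\{x_0\}$ and the access nodes above it. This proves the first claim. For the second, assign values and actions as follows.

| Cell | Value | Action |
|---|---|---|
| $x_0$ | $V_0$ | $0$ |
| Declaration node at depth $t$ on the way to $g$ | $V_0-2\theta-t$ | next bit of $g$ |
| Hub node above $g$ | remaining depth | next bit of $g$ |
| Rest cell $(j,e,b)$ with $b\ne g_e$ | $r+1$ | $1$ |
| Rest cell $(j,e,b)$ with $b=g_e$ | $r+\beta_j$ | $0$ |
| Gate cell whose pairs and bits, if any, are right for $g$ | $r+\Psi$ | next right bit |
| Column $t$ of $P_{g,\ell,i}$ in network $(i,y_{g,\ell,i})$ | $r+\theta_\ell-t$ | follow the path, then $a_{g,\ell,i}$ |
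| Any other cell, and $\top$ | $V_0+1$ | RESET |

Here the kept pair is judged at the upper end of the interval, and the held pair and the bits at the midpoint. The network row is consistent because the paths are disjoint.

Condition (1) is immediate outside the gates and networks. In a gate, right answers keep the recorded pairs right for $g$, whatever the declared goal and the outcome of the quiz. The gate ends with a win, or with a fair move to a rest cell or to the start of $P_{g,\ell,i}$ in the right network. So (1) holds there.

Now consider a state in a network cell on $P_{g,\ell,i}$, with declared goal $g'$ and level $\ell'$. A sure win or a step along the path satisfies (1).

- If $g'=g$ and $\ell'>\ell$, the action wins.
- If $g'=g$ and $\ell'\le\ell$, there is no abort, because $P_{g,\ell,i}$ avoids all earlier paths. After the pull, the expected value is at most $r+(\theta_{\ell'}-r-1+\gamma\mathbb 1\{\ell'<\ell\})\le r+(\theta_\ell-r)-1$.
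- If $g'\ne g$, going to rest gives $b\ne g_e$ with probability at least $1/r$. Its expected value is thus at most $r+1+(1-1/r)\theta_m\le r+(\theta-r)-1$. This suffices for both aborts and pulls. ∎

### E.4 Good Policies Must Reach the Summit

**Lemma 9.** *Fix the secrets. If $v_\pi(g)\le V_0+\varepsilon L$, then $\pi$ reaches a summit for $g$ before entering $g$ with probability at least $\varepsilon$.*

*Proof.* **One game.** Consider a game with declared goal $g$, entered from the declaration tree after any history. It ends with an ordinary win, with a summit, or by *quitting*, which means a reset or action $1$ at a rest cell. Let $\sigma$ be its length, and let $f$ be the probability of a summit or of quitting. We claim that
$$\mathbb E\sigma+2\theta f\ge\beta_0+8\varepsilon L. \tag{5}$$

We may assume that $\mathbb E\sigma<\infty$. Give summits and quitting the final potential $\theta_m\le3\theta/2$. Call aborts and pulls other than the needle *losses*. Every step has $1+\mathbb E\Psi'-\Psi\ge0$, and this quantity is at least $\gamma$ at a loss. Hence
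$$\mathbb E\sigma+\tfrac32\theta f\ge\beta_0+\gamma\,\mathbb E[\#\text{losses}]. \tag{6}$$

Call a cycle *lucky* if one of its quizzes is failed with a right held pair. A failed quiz has fewer than $6q$ right answers. Given the past when an answer is completed, that answer is held at the end of the quiz with probability at most $1/k$. A union bound over the first $6q$ right answers of each quiz shows that a cycle is lucky with conditional probability at most $6qd/k=2d/q\le1/2$. This holds for every policy, even one that knows the secrets.

The needle can be pulled only in a lucky cycle. So each cycle is lucky, or contains a loss, or is one of at most $J-1$ climbs, or is the last one. There are at least $\sigma/R$ cycles, hence
$$\mathbb E[\#\text{losses}]\ge\frac{\mathbb E\sigma}{2R}-J .$$
If $f\ge1/4$, then (5) follows from (6), since $\theta f/2\ge8\varepsilon L$. Otherwise (6) gives $\mathbb E\sigma\ge\theta/2$. Then $\gamma\,\mathbb E[\#\text{losses}]\ge\gamma\theta/(8R)=8\varepsilon L$, and (5) follows again.

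**One excursion.** Let $v^*=V_0+2\varepsilon L$, so that $2\theta+r\le v^*\le3\theta$. An excursion starts at $x_0$ and ends at the next visit to $x_0$, at $g$, or at a summit for $g$. Its *cost* is its length, plus $v^*$ unless it ends at $g$. We show that its expected cost is at least $v^*$.

This is clear if it begins with a reset. If it begins with action $1$, the expected cost is at least $1+(1-\frac1{4\theta})v^*\ge v^*$. If it begins with action $0$, it suffices to show that the expected cost from the root of the declaration tree is at least $v^*-2\theta$.

Resetting in the tree or declaring another goal costs at least $\frac34v^*\ge v^*-2\theta$. Suppose that $g$ is declared. After quitting the game, $g$ cannot be reached before $x_0$. After an ordinary win, the remaining cost is at least $r$. By (5), the expected cost is at least
$$r+\tfrac14\big(\mathbb E\sigma+(1-f)r+fv^*\big)\ge r+\tfrac14\big(r+\beta_0+8\varepsilon L\big)=v^*-2\theta .$$

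So the expected length of an excursion is at least $v^*$ times the probability that it ends at $g$. Summing over excursions gives $v_\pi(g)\ge v^*\,\mathbb P(g\text{ is entered before any summit for }g)$. Since $v_\pi(g)\le v^*-\varepsilon L$, a summit comes first with probability at least $\varepsilon L/v^*\ge\varepsilon$. ∎

### E.5 Each Level Must Be Paid For

Let $X=\lfloor\theta nA/\gamma^2\rfloor$. A $(g,\ell)$-pull is a pull with declared goal $g$ at level $\ell$.

**Lemma 10.** *Fix $g\ne\mathbf 0$ and a level $\ell$. Consider an agent that observes states, uses restores, and makes at most $T'\le2^{3\Lambda+1}$ transitions. Over the secrets and the run, with probability at most $1/8$ it passes a quiz for $g$ at a level $\ge\ell$ having made fewer than $X$ $(g,\ell)$-pulls.*

*Proof.* Let $\omega$ be the secrets of $g$ at levels $\ge\ell$, and condition on all other secrets. Stop the agent at its $X$-th $(g,\ell)$-pull. Let $E_\omega$ be the event that it completes a quiz for $g$, at a level $\ge\ell$, with answers that pass under $\omega$.

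Let $\mathbb P_\omega$ be the law of the run in the modified environment where all such quizzes are declared failed. The true and modified runs can be coupled until $E_\omega$ occurs. So it suffices to bound the average of $\mathbb P_\omega(E_\omega)$.

In the modified environment, by induction over the visited states, the lower end of the interval is below $\ell$ whenever $g$ is declared. This is preserved by a climb, because $\ell$ is not a multiple of $2^d$. Networks are therefore entered only at levels $\le\ell$, and aborts depend only on secrets below level $\ell$. Thus $\mathbb P_\omega$ depends on $\omega$ only through the needles of level $\ell$. Let $\mathbb P_0$ be the law when these needles are also made ordinary pulls. It does not depend on $\omega$.

Under $\mathbb P_0$ and a random $\omega$, the number of right answers in such a quiz is binomial with mean $3q$. By Chernoff's bound it reaches $6q$ with probability at most $e^{-q}$. So $\mathbb E_\omega\mathbb P_0(E_\omega)\le T'e^{-q}$.

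Let $j$ be the block of $\ell$. The needle wins with a probability in $[1/\beta_j,1/2]$, which differs by $\gamma/\beta_j$ from that of an ordinary pull. The KL divergence between them is at most their $\chi^2$ divergence, hence at most $2\gamma^2/\theta$. A given $(g,\ell)$-pull is the needle with prior probability at most $\frac1q\cdot\frac2n\cdot\frac1{A-1}\le\frac3{qnA}$. By the chain rule,
$$\mathbb E_\omega\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\omega)\le X\cdot\frac3{qnA}\cdot\frac{2\gamma^2}\theta\le\frac6q .$$
The inequalities of Pinsker and Jensen now give $\mathbb E_\omega\mathbb P_\omega(E_\omega)\le T'e^{-q}+\sqrt{3/q}\le1/8$. ∎

### E.6 Putting Everything Together

Take an algorithm as in Thm. 2. We may assume that $T\le\mathsf C(N)\le2^{3\Lambda}$. Extend it as follows: for each goal $g$, run $\pi_g$ repeatedly from a reset, for $\lceil8L/\varepsilon\rceil$ transitions in total. The extended agent makes at most $T'=T+n\lceil8L/\varepsilon\rceil\le2^{3\Lambda+1}$ transitions.

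Suppose that $\pi_g$ satisfies the $\mathrm{AX}^\star$ inequality. By Lem. 8, Lem. 9 and Wald's identity, the expected time to a summit for $g$ is at most $(v_{\pi_g}(g)+1)/\varepsilon\le L/\varepsilon$. By Markov's inequality, the extended agent therefore reaches this summit with probability at least $\frac34\cdot\frac78>\frac58$.

A summit passes the quiz of the highest level. By Lem. 10, for each $g\ne\mathbf 0$ and each level $\ell$, the agent then makes at least $X$ $(g,\ell)$-pulls with probability at least $1/2$. These pulls are distinct for distinct pairs $(g,\ell)$, so
$$T'\ge(n-1)\cdot\frac m2\cdot\frac X2 .$$
The added $n\lceil8L/\varepsilon\rceil$ transitions are at most half of this quantity. Using (4) and $n\ge N/(2\Lambda^{10})$,
$$T\ge\frac{(n-1)\,mX}8\ge\frac1{\Lambda^c}\cdot\frac{LN^2A}{\varepsilon^2}\min\Big\{N,\frac L\varepsilon\Big\}.\qquad∎$$
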